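# A Short Proof of Convergence for the λ-Approximate MC³ Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov chain Monte Carlo (MCMC) methods for Bayesian inverse problems are often accelerated by basing acceptance decisions on approximate forward models. To study one such method, MC³, Bal, Langmore and Marzouk introduced an idealized transition kernel $K_\lambda$, found its invariant density, and deduced convergence from the theory of Harris chains. We give a short, self-contained proof of their theorem under weaker hypotheses. Suppose that the set where the posterior is positive is open and connected, and that the proposal density is positive near the diagonal. Then, for every $\lambda\in(0,1]$ and every initial distribution on that set, the law of the chain converges monotonically in total variation, and averages of integrable functions converge almost surely.

The proof makes no use of irreducibility, aperiodicity, recurrence or coupling, and it quotes no ergodic theorem. The theorem concerns the kernel defined by their formula for $K_\lambda$. An example shows that the invariant density can be different if their accompanying pseudocode is read literally.

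**Keywords:** Markov chain Monte Carlo; delayed acceptance; reversibility; total variation; law of large numbers

## 1 Introduction

Sampling a posterior distribution is expensive when each likelihood evaluation calls for an accurate forward solve. Two-level chains [3, 4] lower the cost by screening proposals with a coarse model. The MC³ method of Bal, Langmore and Marzouk [2] also makes the final decision approximately, at a confidence level $\lambda$. Their main result on this method, [2, Theorem 2.1], identifies the invariant density of an idealized kernel $K_\lambda$ and establishes convergence in total variation and a law of large numbers.

The proof in [2] follows the classical route of Tierney [10]. It shows irreducibility by joining a starting point to a target set with a chain of balls. It then checks aperiodicity, obtains Harris recurrence from bounded harmonic functions, and invokes the limit theorems for Harris chains in [9]. Those theorems carry most of the weight.

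Several authors have shortened parts of this route. Asmussen and Glynn [1] derive Harris recurrence from the ergodic theorem, taking irreducibility as a hypothesis. Forré [5] proves convergence in total variation from two conditions on the Lebesgue decomposition of the iterated kernel, and then quotes Birkhoff's theorem for the law of large numbers. One of his conditions is that the iterates asymptotically dominate the target. With local proposals, both approaches therefore still require an argument about where the chain can go in many steps.

Closest to our argument is the Hilbert space proof of Tsvetkov, Hristov and Angelova-Slavova [11] for Metropolis-Hastings chains. They treat initial laws with a density, and they assume that some iterate of the absolutely continuous part of the kernel is positive almost everywhere. This assumption fails for proposals of bounded range on an unbounded domain, which [2] allows.

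Our observation is that *no iterate of the kernel needs to be bounded below*. The even powers of a reversible kernel converge strongly in $L^2$, and one further step does not reduce the norm of a limit function $g$. Hence $g$ has zero variance under a single step, so it is locally constant, and connectedness makes it constant. This replaces both irreducibility and aperiodicity. Convergence from an arbitrary initial law follows by truncation, and the law of large numbers follows from one identity for running maxima. The only tools are basic integration theory, the completeness of $L^2$, and the Markov property.

The individual devices are known. Convergence of even powers and the variance identity are classical, and both are used in [11]. The vanishing of the holding atom underlies [10], and truncation of the remaining density appears in [5, 11]. The identity for running maxima is Garsia's [6], in the form used in [7, §4.1]. Passing from the stationary chain to other initial laws through shift-invariant events is standard [8, Chapter 17]. Our contribution is the local use of the variance identity and the resulting short proof of the whole theorem. Each of these devices is proved below.

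In Section 2 we define the kernel, state the theorem, and compare the kernel with the pseudocode of [2]. Section 3 concludes. The complete proof is in Appendix A.

## 2 The λ-Approximate Chain

Here we recall the construction of [2, §2.4.2] and state the result.

### 2.1 Basic setup

Let $\pi_i$ and $\pi_\infty$ be the posterior densities on $\mathbb R^d$ at a fixed resolution level $i$ and at infinite resolution. Each is the prior times a strictly positive likelihood, so both are positive exactly on
$$E_+:=\{x:\pi_\infty(x)>0\}.$$
This set is the state space, and proposals that leave it are rejected. Let $q(y\,|\,x)$ be a jointly measurable proposal density. For $x,y\in E_+$ the two acceptance probabilities are
$$\alpha(x,y):=\min\left\{1,\frac{q(x\,|\,y)\pi_i(y)}{q(y\,|\,x)\pi_i(x)}\right\},\qquad 
\beta(x,y):=\min\left\{1,\frac{\pi_i(x)\pi_\infty(y)}{\pi_i(y)\pi_\infty(x)}\right\}.$$
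The value of $\alpha$ where $q(y\,|\,x)=0$ is immaterial. The screened proposal is the Markov kernel
$$Q(x,\mathrm dy):=\alpha(x,y)q(y\,|\,x)\,\mathrm dy+\Big(1-\int_{E_+}\alpha(x,z)q(z\,|\,x)\,\mathrm dz\Big)\delta_x(\mathrm dy).$$

For $\lambda\in(0,1]$ put
$$r(x):=\int\beta(x,y)\,Q(x,\mathrm dy),\qquad R_\lambda:=\lambda r+(1-\lambda)(1-r),\qquad m_\lambda:=\frac{R_\lambda}{r}.$$
Since $0<\beta\le1$, we have $0<r\le1$, $0<R_\lambda\le1$ and $\lambda\le m_\lambda<\infty$. The kernel of [2] is
$$K_\lambda(x,\mathrm dy):=m_\lambda(x)\beta(x,y)\,Q(x,\mathrm dy)+(1-R_\lambda(x))\,\delta_x(\mathrm dy).\tag{1}$$
The bounds on $m_\lambda$ show that $Z:=\int_{E_+}\pi_\infty/m_\lambda\,\mathrm dx$ lies in $(0,1/\lambda]$. We may thus define the probability density and measure
$$\pi_\lambda(x):=\frac{\pi_\infty(x)}{Z\,m_\lambda(x)},\qquad \Pi_\lambda(\mathrm dx):=\pi_\lambda(x)\,\mathrm dx.\tag{2}$$

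### 2.2 Chain analysis

Let $X_0,X_1,\dots$ be the chain with kernel $K_\lambda$ and initial distribution $\mu$, so that $X_n$ has law $\mu K_\lambda^n$. For probability measures we write $\|\mu-\nu\|_{TV}:=\sup_A|\mu(A)-\nu(A)|$.

**Theorem 2.1.** *For every $\lambda\in(0,1]$, the kernel (1) has invariant density $\pi_\lambda$. Suppose in addition that $E_+$ is open and connected, and that*

> **(P)** *every point of $E_+$ lies in an open ball $B\subset E_+$ such that $q(y\,|\,x)>0$ for all $x,y\in B$.*

*Then, for every initial distribution $\mu$ on $E_+$,*
$$\|\mu K_\lambda^n-\Pi_\lambda\|_{TV}\to0\quad\text{monotonically},\tag{3}$$
*and, for every Borel function $f:E_+\to\mathbb R$ with $\int|f|\,\mathrm d\Pi_\lambda<\infty$,*
$$\frac1N\sum_{n=1}^N f(X_n)\to\int f\,\mathrm d\Pi_\lambda\quad\text{almost surely}.\tag{4}$$

The proof is given in Appendix A.

**Remark 2.1.** This contains [2, Theorem 2.1].

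(a) That theorem assumes that $E_+$ is open and connected, and that for each bounded $G\subset E_+$ there are positive constants such that

$$\text{(i)}\ \ C_j\pi_\infty(x)\le\pi_j(x)<D_j,\qquad\text{(ii)}\ \ C_q\pi_\infty(y)\le q(y\,|\,x)$$

for all levels $j$ and all $x,y\in G$ with $|x-y|<\delta$. Given a point of $E_+$, take for $G$ a ball about it, and for $B$ a concentric ball in $G$ of diameter less than $\delta$. Then (ii) gives (P). Condition (i) is not needed.

(b) As in the proof in [2], the chain starts in $E_+$. Outside this set the acceptance ratios are undefined, and (i) and (ii) do not ensure that a proposal ever enters $E_+$.

### 2.3 The kernel and the pseudocode

In [2], formula (1) is presented as the kernel of Algorithm 4, and the proof there works with (1). Read line by line, however, that algorithm accepts $y\sim Q(x,\cdot)$ with probability
$$\lambda\beta(x,y)+(1-\lambda)(1-\beta(x,y)).$$
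This has mean $R_\lambda(x)$, but in general it is not proportional to $\beta(x,y)$. The two chains can therefore differ.

For example, take $E_+=(0,1)$, $q(y\,|\,x)=\pi_i(y)=1$, $\pi_\infty(y)=2y$ and $\lambda=1/2$. The inequalities (i) and (ii) hold for these densities. We find $r(x)=1-x/2$ and $R_\lambda=1/2$, so $\pi_\lambda(x)\propto x(2-x)$. The literal algorithm accepts a uniform proposal with probability $1/2$, so its only invariant density is the uniform one. The theorem of [2] must therefore be read, as we read it here, as a statement about (1).

## 3 Conclusions and Outlook

The convergence theorem for $K_\lambda$ follows from detailed balance and from positivity of a single step near the diagonal. The form of the acceptance probabilities enters only through identity (6) below. The rest of the proof applies to any kernel of the form (5) on a connected open set, provided that it is reversible with respect to a positive probability density and that $k$ has the local positivity in (P).

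The argument gives no rate of convergence. Like the theorem of [2], it concerns the idealized kernel and not the implemented MC³ algorithm with recycled paths.

## A Proofs

*Proof of Theorem 2.1.* Write $K=K_\lambda$, $\Pi=\Pi_\lambda$ and $\Pi(f)=\int f\,\mathrm d\Pi$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to real $L^2(\Pi)$, and put $Ku(x):=\int u(y)K(x,\mathrm dy)$. On $E_+$, the measure $\Pi$ and Lebesgue measure have the same null sets.

**Step 1: Detailed balance.** Collecting the atoms in (1) gives
$$K(x,\mathrm dy)=k(x,y)\,\mathrm dy+s(x)\,\delta_x(\mathrm dy),\tag{5}$$
where $k(x,y):=m_\lambda(x)q(y\,|\,x)\alpha(x,y)\beta(x,y)$ and $s(x):=1-\int_{E_+} k(x,y)\,\mathrm dy\ge0$. The factor $m_\lambda$ cancels against (2), leaving
$$Z\pi_\lambda(x)k(x,y)=\min\big\{\pi_i(x)q(y\,|\,x),\ \pi_i(y)q(x\,|\,y)\big\}\cdot\min\left\{\frac{\pi_\infty(x)}{\pi_i(x)},\frac{\pi_\infty(y)}{\pi_i(y)}\right\}.\tag{6}$$
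The right side is symmetric in $x$ and $y$. So the measure $\Pi(\mathrm dx)K(x,\mathrm dy)$ is symmetric, and $\Pi$ is invariant.

From now on assume the remaining hypotheses. By (6), $k>0$ on $B\times B$ for every ball $B$ as in (P). In particular, $s(x)<1$ for every $x\in E_+$.

**Step 2: Convergence in $L^2$.** We claim that
$$K^{2n}u\to\Pi(u)\quad\text{in }L^2(\Pi),\qquad\text{for every }u\in L^2(\Pi).\tag{7}$$
Integrating the variance of $u$ under $K(x,\cdot)$ and using invariance, we get
$$\|u\|^2-\|Ku\|^2=\iint\big(u(y)-Ku(x)\big)^2\,K(x,\mathrm dy)\,\Pi(\mathrm dx).\tag{8}$$
Thus $K$ is a contraction, and it is self-adjoint by Step 1. The numbers $a_n:=\|K^nu\|^2$ decrease to a limit $a$, so
$$\|K^{2m}u-K^{2n}u\|^2=a_{2m}-2a_{m+n}+a_{2n}\to0\qquad(m,n\to\infty).$$
Hence $K^{2n}u$ converges to some $g\in L^2(\Pi)$, and $\|g\|^2=a=\|Kg\|^2$.

Apply (8) to $g$. The left side is zero and $k>0$ on $B\times B$, so $g(y)=Kg(x)$ for almost every $(x,y)\in B\times B$. By Fubini's theorem we can fix one $x$ for which this holds for almost every $y\in B$. So $g$ is almost everywhere constant on each ball $B$ in (P).

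Overlapping balls have the same constant. These constants thus define a locally constant function on $E_+$, which is constant by connectedness. Countably many of the balls cover $E_+$, so $g$ is almost everywhere constant. Its value is $\lim_n\Pi(K^{2n}u)=\Pi(u)$, which proves (7).

**Step 3: Convergence in total variation.** By taking complements, $\|\nu-\Pi\|_{TV}=\sup_A(\Pi(A)-\nu(A))$ for any probability measure $\nu$. The sequence in (3) is nonincreasing, because
$$\Pi(A)-\nu K(A)=\int_0^1(\Pi-\nu)\big(\{K\mathbf 1_A>t\}\big)\,\mathrm dt\le\|\nu-\Pi\|_{TV}.$$

By (5) and induction, $\mu K^N=s^N\mu+h_N\Pi$ for some function $h_N\ge0$. Since $s<1$ everywhere, $\Pi(h_N)=1-\int s^N\mathrm d\mu\to1$. Given $\varepsilon>0$, we can therefore choose $N$ and then $L$ so that $u:=\min\{h_N,L\}$ satisfies $1-\varepsilon<\Pi(u)\le1$. As $\mu K^N\ge u\Pi$, every Borel set $A$ satisfies
$$\Pi(A)-\mu K^{N+2n}(A)\le\Pi(A)-\langle u,K^{2n}\mathbf 1_A\rangle=\langle1-K^{2n}u,\mathbf 1_A\rangle\le\|1-K^{2n}u\|.$$
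The last term does not depend on $A$, and by (7) it tends to $1-\Pi(u)<\varepsilon$. Together with monotonicity, this proves (3).

**Step 4: Convergence of averages.** Let $\mathrm P_\mu$ be the law of the chain on path space, let $\theta$ be the shift, and let $\mathbb E$ denote expectation under $\mathrm P_\Pi$. Take a real-valued Borel function $\varphi\in L^1(\Pi)$ with $\Pi(\varphi)<0$, and put
$$S_n:=\sum_{j=0}^{n-1}\varphi(X_j),\qquad M_n:=\max_{1\le j\le n}S_j,\qquad A:=\Big\{\sup_nS_n=\infty\Big\}.$$
We show that $\mathrm P_\mu(A)=0$ for every $\mu$. Since $\theta^{-1}A=A$, the Markov property and (3) give
$$\mathrm P_\mu(A)=\int\mathrm P_x(A)\,(\mu K^n)(\mathrm dx)\to\mathrm P_\Pi(A)=:p.$$
So $\mathrm P_\mu(A)=p$ for every $\mu$. In particular $\mathrm P_x(A)=p$ for every $x$, and hence $\mathbb E\{\varphi(X_0)\mathbf 1_A\}=p\,\Pi(\varphi)$.

With $t^-:=\max\{-t,0\}$, the running maxima satisfy
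$$M_{n+1}=\varphi(X_0)+\max\{M_n\circ\theta,0\}=\varphi(X_0)+(M_n+M_n^-)\circ\theta.$$
All terms are $\mathrm P_\Pi$-integrable. Multiply by $\mathbf 1_A=\mathbf 1_A\circ\theta$ and use that $\theta$ preserves $\mathrm P_\Pi$ to obtain
$$0\le\mathbb E\{(M_{n+1}-M_n)\mathbf 1_A\}=p\,\Pi(\varphi)+\mathbb E\{M_n^-\mathbf 1_A\}.$$
The last term tends to zero by dominated convergence, since $M_n^-\le|\varphi(X_0)|$ and $M_n\to\infty$ on $A$. Thus $p\,\Pi(\varphi)\ge0$, which forces $p=0$.

Now take $\varphi=\pm(f-\Pi(f))-1/\ell$ for $\ell=1,2,\dots$. Almost surely the partial sums of all these functions are bounded above, so
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n=0}^{N-1}f(X_n)-\Pi(f)\Big|\le\frac1\ell\qquad\text{for every }\ell.$$
Applying this with initial distribution $\mu K$ gives (4). ∎
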